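\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qf}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
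\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Uniformly Valid Goodness-of-Fit Testing for\\ Groupwise Spherical Covariance Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Groupwise sphericity is a common working model for large panels. Tieplova, D\"ornemann and Kutta recently proposed a test of whether the spectral distance to this model exceeds a tolerance, when dimension and sample size are proportional. Their guarantee requires simple, separated, supercritical extreme eigenvalues and finitely many large groups, and it assumes that a consistent covariance estimator is available. We remove all of these conditions. Our test controls its asymptotic level uniformly over the whole null hypothesis and over all partitions into groups, for data with independent components and uniformly integrable fourth powers. It attains the nominal level at supercritical boundary points of any fixed multiplicity. It is consistent whenever the limiting bulk or a supercritical extreme eigenvalue violates the tolerance, and a matching lower bound shows that this threshold is sharp. We also prove consistency of the covariance estimator proposed by those authors.
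\end{abstract}

\section{Introduction}

Methods for large panels are often derived from a working model in which units are uncorrelated and share their variance within known groups. Such a model is at best approximately true, and one would like to know whether it is wrong by more than a given tolerance. The level of a test for this purpose should not depend on unknown features of the covariance matrix under examination. This paper constructs such a test.

Let $y_1,y_2,\ldots\in\R^p$ be i.i.d.\ with covariance matrix $\Sigma$, and let $\{1,\ldots,p\}$ be partitioned into known groups. For a $p\times p$ matrix $A$, let $\cD(A)$ be the diagonal matrix whose $i$th entry is the average of the $A_{jj}$ over the group of $i$. Following \citet{TDK}, henceforth TDK, put
\[
D=\cD(\Sigma),\qquad R=D^{-1/2}\Sigma D^{-1/2},\qquad \cS(\Sigma)=\|R-I\|,
\]
where $\|\cdot\|$ is the spectral norm. For a fixed tolerance $\Delta>0$ we test
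\[
H_0:\cS(\Sigma)\le\Delta\qquad\text{against}\qquad H_1:\cS(\Sigma)>\Delta .
\]
Thus $H_0$ says that the spectrum of $R$ lies in $\cI=[\beta_-,\beta_+]$, where $\beta_+=1+\Delta$ and $\beta_-=\max(1-\Delta,0)$.

Theorem 2.1 of TDK treats $p/n\to c\in(0,\infty)$. It gives a test whose rejection probability tends to $0$, $\alpha$ and $1$ in the interior of $H_0$, on its boundary and under $H_1$. The extreme eigenvalues used by the test must be fixed, simple, separated and supercritical, even for the statement about the level. The number of groups must be fixed, with all group sizes proportional to $p$. The theorem is also conditional on a consistent estimator of a limiting covariance matrix, for which TDK propose a candidate without a general consistency proof. The spectral conditions matter: without them the test can reject with probability tending to one when $\Sigma=I$ (Example \ref{ex}).

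We make three contributions. First, we give a fully specified test whose asymptotic level is at most $\alpha$ uniformly over $H_0$, with no condition on the spectrum or on the groups. Groups of size one are allowed, so the result covers correlation matrices. The level is exactly $\alpha$ at supercritical boundary points of any fixed multiplicity, and we find the local power there. Second, we locate the threshold for consistent detection. The test detects every violation in the limiting bulk, at either end and for every $c$, and every supercritical extreme eigenvalue outside $\cI$, whether or not it is separated or bounded. No test with vanishing level detects all subcritical violations of a given size. Third, we prove that the estimator of TDK is consistent under their assumptions, so that their own theorem becomes unconditional.

Section \ref{sec:main} presents the test and the results, and Section \ref{sec:proofs} contains the proofs. The appendix treats the estimator of TDK and proves the random matrix estimates that we use.

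\subsection{Related literature}

Limit laws for supercritical sample eigenvalues are due to \citet{Paul}, \citet{BY} and \citet{ZZPZ}, and the bias correction we use goes back to \citet{Mestre} and \citet{BD}. Sample correlation matrices are treated by \citet{MJMY} and, for a general bulk and fixed spikes of fixed multiplicity, by \citet{YZ}. For groups of size one, the Gaussian matrices in \eqref{eq:N} correspond to their limit. Yin and Zhou also give plug-in variance estimators, which need structural conditions in the non-Gaussian correlation case. All of these results presuppose the supercritical regime.

Two papers address uncertainty about the regime. The confidence intervals of \citet{BGS} are valid across the phase transition; for covariance matrices they concern Gaussian data and low-rank perturbations of the identity. \citet{DL} use an eigenvalue gap to test subcriticality against supercriticality for a general bulk, with a fixed margin between the two hypotheses and with moments of all orders. Our null hypothesis contains both regimes, the critical window, and clusters of extreme eigenvalues of arbitrary size.

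Several ingredients are borrowed. Fitting a population spectrum by linear constraints derived from the Mar\v cenko--Pastur equation is an idea of \citet{EK}. Selecting the nearly binding constraints follows TDK and \citet{AS}, and the use of a small reserved sample is TDK's proposal. Our lower bound uses the conditioned second moment method as in \citet{PWBM}; for a white bulk see also \citet{OMH}. Appendix \ref{app:rmt} contains a quantitative form of the exact separation theorem of \citet{BS}. Its proof adds one observation at a time, as in the barrier arguments of \citet{SV} and \citet{CT}, along a path on which the resolvent is nearly a martingale, as in \citet{vSW}.

\section{Testing approximate groupwise sphericity}\label{sec:main}

\subsection{Methodology}

Write the sample size as $n+n_0$ with $n_0\sim\sqrt n$. The last $n_0$ observations are reserved for calibration. Let $S$ be the empirically centered covariance matrix of the first $n$ observations, with divisor $n$, and put
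\[
c_n=p/n,\qquad \hat D=\cD(S),\qquad \hat R=\hat D^{-1/2}S\hat D^{-1/2}.
\]
We label the two ends of a spectrum by a sign $s\in\{+,-\}$. Let $\lambda_{+,k}$ and $\lambda_{-,k}$ be the $k$th largest and $k$th smallest eigenvalue of $\hat R$, and define $\alpha_{s,k}$ in the same way from $R$. The test has one tuning parameter $\delta=\delta_n\in(0,1)$, and we set $K=\lceil1/\delta\rceil$. The set of ends in use is $\mathsf E=\{+,-\}$ if $\Delta<1$ and $c_n\le1-\delta$, and $\mathsf E=\{+\}$ otherwise.

The first step asks whether any spectrum allowed by $H_0$ explains the data. For a probability measure $\nu$, let
\[
\theta_\nu(w)=1+c_n\int\frac{t}{w-t}\,d\nu(t),\qquad \phi_\nu(w)=w\theta_\nu(w).
\]
Write $\hat\theta$ for $\theta_\nu$ when $\nu$ is the spectral distribution of $\hat R$, and let $\zeta=\beta_+(1+c_n)$. A probability measure $\nu$ on $\cI$ is called \emph{compatible} if
\begin{align}
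s\lambda_{s,1}&\le s\phi_\nu(w)+\delta &&\text{for all $s\in\mathsf E$ and all $w>0$ with $s(w-\beta_s)>0$},\label{eq:edge}\\
|\hat\theta(z)-\theta_\nu(z/\hat\theta(z))|&\le\delta&&\text{for all }z\in[8\zeta,16\zeta].\label{eq:bulk}
\end{align}
These constraints are linear in $\nu$. Taking $w=\beta_+(1+\sqrt{c_n})$ in \eqref{eq:edge} gives $\lambda_{+,1}\le2\zeta+\delta$. Since $\tr\hat R=p$, it follows that $1\le\hat\theta\le6/5$ on $[8\zeta,16\zeta]$, so \eqref{eq:bulk} is well defined.

The second step works on the scale $n^{-1/2}$, at those ends where the spacing $\mathrm{gap}_s=|\lambda_{s,1}-\lambda_{s,K}|$ is not too small. Define
\[
\hat w_s(z)=z\Big(1+\frac1n\sum_{k>K}\frac{\lambda_{s,k}}{z-\lambda_{s,k}}\Big)^{-1},\quad
\hat\alpha_s=\hat w_s(\lambda_{s,1}),\quad \hat g_s=\hat w_s'(\lambda_{s,1}),\quad T_s=\sqrt n\,s(\hat\alpha_s-\beta_s),
\]
and select the set $\hat I=\{s\in\mathsf E:\mathrm{gap}_s>\delta,\ T_s\ge-n^{1/5}\}$. Let the columns of $\hat D^{1/2}\hat V_s$ be orthonormal eigenvectors of $\hat R$ for all eigenvalues within $n^{-1/4}$ of $\lambda_{s,1}$, and put
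\[
\Psi_s(y)=\frac{\lambda_{s,1}\hat g_s}{\hat\alpha_s}\,\hat V_s^\top\big(yy^\top-\hat\alpha_s\cD(yy^\top)\big)\hat V_s .
\]
We give tuples of symmetric matrices the Frobenius inner product. Let $\tilde C$ be the empirical covariance operator of $(\Psi_s(y_j-\bar y_0))_{s\in\hat I}$ over the reserved sample, whose mean is $\bar y_0$. Our covariance estimator is the positive part
\begin{equation}\label{eq:Chat}
\hat C=\Big[\tilde C-\bigoplus_{s\in\hat I}2\hat\alpha_s^2(\hat g_s^2-\hat g_s)\,\mathrm{Id}\Big]_+ .
\end{equation}

\begin{algorithm}[h]
\caption{Uniformly valid test of $\cS(\Sigma)\le\Delta$ at level $\alpha$}\label{alg}
\begin{enumerate}[label=\arabic*.]
\item Reject $H_0$ if no compatible measure exists.
\item Otherwise, if $\hat I\ne\emptyset$, let $(\hat N_s)_{s\in\hat I}\sim\mathcal N(0,\hat C)$ given the data, and let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\max_{s\in\hat I}\lmax(s\hat N_s)$. Reject $H_0$ if some $s\in\hat I$ satisfies $\mathrm{gap}_s>2\delta$ and $T_s>\hat q+\delta$.
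\end{enumerate}
\end{algorithm}

An end enters the calibration when its gap exceeds $\delta$, but it can cause a rejection only when its gap exceeds $2\delta$. This margin keeps the selection from distorting the level. By convention, we also reject if a required inverse does not exist.

\subsection{Theoretical guarantees}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A-\arabic*)]
\item (Dimension) $C_0^{-1}\le p/n\le C_0$ for a constant $C_0$.
\item\label{A2} (Data) $y_j=\mu+\Gamma q_j$, where $\Gamma$ is any $p\times p$ matrix such that $\Sigma=\Gamma\Gamma^\top$ has positive group variances. The $q_j$ are i.i.d.\ vectors with independent coordinates $q_{ij}$ of mean zero and variance one. Moreover, $\E q_{ij}^4\mathbf 1\{|q_{ij}|>t\}\le\omega(t)$ for $t\ge0$, where $\omega$ is a given bounded function decreasing to zero.
\item\label{A3} (Tuning) $\delta_n\to0$, and $n^{-\gamma}+\omega(n^\gamma)=O(\delta_n^C)$ for all $\gamma,C>0$.
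\end{enumerate}
\end{assumption}

\begin{remark}
Condition \ref{A3} only asks that $\delta_n$ tend to zero slowly. It can be met for every $\omega$, for instance by $\delta_n=1/|\log(\omega(\log n)+1/\log n)|$ for large $n$. If the moments of some order greater than four are bounded, one may take $\delta_n=1/\log n$ without knowing the order or the bound. We do not claim that a single sequence works for all laws with just four moments.
\end{remark}

Let $H_n$ be the spectral distribution of $R$. Let $V_s\Lambda_s^{1/2}U_s^\top$ be the part of a singular value decomposition of $D^{-1/2}\Gamma$ that belongs to $\Lambda_s=\diag(\alpha_{s,1},\ldots,\alpha_{s,K})$. Put
\[
\phi_{s,k}(w)=w\Big(1+\frac1n\sum_{i>k}\frac{\alpha_{s,i}}{w-\alpha_{s,i}}\Big),\qquad w_s=\alpha_{s,1},\qquad g_s=1/\phi_{s,K}'(w_s).
\]
Let $Z,G_+,G_-$ be centered symmetric Gaussian $p\times p$ matrices, independent of each other and of the data. The matrix $Z$ has the covariance of $q_1q_1^\top$, and $\operatorname{Var}(\tr BG_s)=2\tr B^2$ for symmetric $B$. The fluctuations at end $s$ will be described by
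\begin{equation}\label{eq:N}
N_s^*=w_s\Big[U_s^\top\big(Z+\sqrt{g_s-1}\,G_s\big)U_s-V_s^\top D^{-1}\cD(\Gamma Z\Gamma^\top)V_s\Big].
\end{equation}
When $c_n\to c$ and $H_n\to H$ weakly, we write $\phi(w)=w(1+c\int t(w-t)^{-1}dH(t))$ and $\phi'(\infty)=1$. A point outside the support of $H$ is supercritical if $\phi'>0$ there, and subcritical if $\phi'<0$.

\begin{example}\label{ex}
Take Gaussian data, one group, $\Sigma=I$, $c>1$ and $\Delta<\sqrt c$. Fix a small $\eps>0$. By rigidity \citep{PY} and the joint edge limit \citep{Sosh}, with probability tending to one, $\lambda_{+,1}-\lambda_{+,k}$ is at least $n^{-2/3-\eps}$ for $k\ge2$ and at least a constant times $(k/n)^{2/3}$ for $k\ge n^\eps$. Hence TDK's corrected largest eigenvalue converges to its edge value $1+\sqrt c$, and their Gaussian variance estimate is $O_\PR(n^{1/3+3\eps})$. Their statistic is positive and of order $\sqrt n$, so their test rejects with probability tending to one although $\cS(\Sigma)=0$. This model lies outside their assumptions. For Algorithm \ref{alg} the rejection probability tends to zero, by part (a) below.
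\end{example}

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$ and $\Delta>0$, and let Assumption \ref{ass} hold. For arbitrary partitions into groups, Algorithm \ref{alg} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item (Uniform level) For every $\eps>0$,
\[
\limsup_{n\to\infty}\ \sup_{\cS(\Sigma)\le\Delta}\PR(\textnormal{reject})\le\alpha,\qquad
\lim_{n\to\infty}\ \sup_{\cS(\Sigma)\le\Delta-\eps}\PR(\textnormal{reject})=0 .
\]
The suprema run over all dimensions, partitions and distributions allowed by Assumption \ref{ass}.
\item (Exact level and local power) Fix $\eps>0$, integers $m_+,m_-\ge0$ that are not both zero, and diagonal $m_s\times m_s$ matrices $\eta_s$ with nonincreasing entries. Suppose that the spectrum of $R$ consists of the eigenvalues of $\beta_s+s\eta_s/\sqrt n$, $s=\pm$, and of numbers $t_i\in[\beta_-+\eps,\beta_+-\eps]$ such that
\[
\frac1n\sum_i\frac{t_i^2}{(\beta_s-t_i)^2}\le1-\eps\qquad\text{whenever }m_s>0 .
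\]
If $\Delta\ge1$ or $\liminf c_n\ge1$, we require $m_-=0$ and allow $t_i\in[\beta_-,\beta_+-\eps]$. Let $N_s^\circ$ be the leading $m_s\times m_s$ block of $N_s^*$, and let $X_n(\eta)=\max_{s:m_s>0}\lmax(\eta_s+sN_s^\circ)$. Then
\[
\PR(\textnormal{reject})=\PR\big(X_n(\eta)>q_n^*\big)+o(1),
\]
where $q_n^*$ is the $(1-\alpha)$-quantile of $X_n(0)$. For $\eta=0$ the limit is $\alpha$.
\item (Consistency) Suppose that $c_n\to c$, $H_n\to H$ weakly, and $\alpha_{s,1}\to\alpha_s\in[0,\infty]$ for $s=\pm$. If $H(\cI)<1$, or if some $\alpha_s\notin\cI$ satisfies $\phi'(\alpha_s)>0$, then $\PR(\textnormal{reject})\to1$.
\end{enumerate}
\end{theorem}

Under the assumptions of TDK, parts (a), (b) and (c) give their three limits $0$, $\alpha$ and $1$. The quantile $\hat q$ may be replaced by a Monte Carlo quantile with a diverging number of draws, because the latter lies between the exact quantiles for levels $\alpha\pm\eps$ with probability tending to one.

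The proof shows that Step 1 alone has level tending to zero and satisfies (c). Our next result shows that the threshold in (c) cannot be improved by any test with vanishing level.

\begin{theorem}\label{thm:lower}
Let $c_n\to c\in(0,\infty)$, and let the partitions be arbitrary. Let $H$ be a probability measure on $\cI$ with mean one, and let $\alpha_*\in(0,\infty)\setminus\cI$ satisfy $\phi'(\alpha_*)<0$. There is a constant $C_*$ with the following property. For every sequence of tests with uniform asymptotic level $\alpha\in[0,1]$ over the Gaussian models in $H_0$, there are Gaussian models with $H_n\to H$ and an extreme eigenvalue of $R$ tending to $\alpha_*$, along which $\limsup\PR(\textnormal{reject})\le C_*\sqrt\alpha$.
\end{theorem}

The critical case $\phi'(\alpha_*)=0$ is not covered by either power statement.

Theorem \ref{thm:main} rests on an expansion whose errors remain small as the model approaches the phase transition. To state it, call an event \emph{overwhelming} if its complement has probability $O(\delta^C)$ for every $C$. Write $X=o_*(a_n)$ if $\{\|X\|\le\delta^Ca_n\}$ is overwhelming for every $C$. Write $X=O_*(a_n)$ if for every $C$ there is $C'$ with $\PR(\|X\|>\delta^{-C'}a_n)=O(\delta^C)$. Quantities that are $O_*(1)$ are called \emph{moderate}; a deterministic quantity is moderate if it is at most a power of $1/\delta$. By \ref{A3}, all positive powers of $1/n$ and of $\omega(n^\gamma)$ are $o_*(1)$. Moment bounds of either type imply the corresponding bounds in probability. Distances between laws are bounded Lipschitz distances. Finally, define
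\[
\gamma_{+,k}=\inf_{w>\alpha_{+,k}}\phi_{+,k}(w),\qquad
\gamma_{-,k}=\sup_{0<w<\alpha_{-,k}}\phi_{-,k}(w),\qquad
J_s=\{k\le K:|\alpha_{s,k}-w_s|\le n^{-1/3}\},
\]
and call the end $s$ \emph{regular} if $s(\gamma_{s,1}-\gamma_{s,K})\ge\delta/2$. A subscript $J$ denotes a principal submatrix.

\begin{theorem}\label{thm:rmt}
Consider any sequence of models satisfying Assumption \ref{ass} with $\|R\|$ bounded. For statements about $s=-$, assume also that $c_n\le1-\delta$ and that $\alpha_{-,1}$ is bounded away from zero.
\begin{enumerate}[label=(\alph*)]
\item We have $\lambda_{s,k}=\gamma_{s,k}+o_*(1)$ for $k\le K$. If $\|R\|\le3\zeta$, the left side of \eqref{eq:bulk} with $\nu=H_n$ is $o_*(1)$, uniformly in $z$.
\item At regular ends, $1\le g_s=O_*(1)$, $\hat g_s=g_s+o_*(1)$, and
\[
\sqrt n\,s(\hat\alpha_s-w_s)=\lmax\Big(s\big(\sqrt n(\Lambda_s-w_s)+N_s\big)_{J_s}\Big)+o_*(1),
\]
where the joint law of the matrices $N_s$ is at distance $o_*(1)$ from that of the $N_s^*$.
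\item At regular ends there are data-dependent matrices $O_s$ with $K$ rows such that
\[
O_s^\top O_s=I+o_*(1),\qquad(\Lambda_s-w_s)O_s=o_*(1),\qquad O_sO_s^\top e_k=e_k+o_*(1)\quad(k\in J_s).
\]
If \eqref{eq:Chat} is formed with any set of regular ends, it differs by $o_*(1)$ from the covariance of the corresponding tuple $(O_s^\top N_s^*O_s)_s$ given the data.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem 2.2 of TDK, the estimator in their Appendix A converges in probability to their limiting covariance matrix, which is positive definite. With this estimator, their Theorem 2.1 therefore holds without its consistency hypothesis.
\end{corollary}

\section{Proofs}\label{sec:proofs}

The test is invariant under shifts and groupwise rescaling. Except in Section \ref{sec:lower}, we therefore take $\mu=0$ and $D=I$. Then $R=\Gamma\Gamma^\top$ and $S=\Gamma W\Gamma^\top$, where $W=n^{-1}\sum_{j\le n}(q_j-\bar q)(q_j-\bar q)^\top$. We argue along arbitrary sequences of models, which yields the uniform statements. The map $\cD$ is an orthogonal projection for the Frobenius inner product, and it preserves traces and positive semidefiniteness.

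\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We first show that Step 1 does not reject, with overwhelming probability, when $\cS(\Sigma)\le\Delta+O(n^{-1/2})$. In this case Theorem \ref{thm:rmt} applies to every $s\in\mathsf E$. Let $\nu$ be the image of $H_n$ under the nearest-point projection onto $\cI$. For $w$ as in \eqref{eq:edge} with $w+s\delta/2>0$, the bound $\phi_\nu'\le1$ gives, uniformly in $w$,
\[
s\gamma_{s,1}\le s\phi_{H_n}(w+s\delta/2)\le s\phi_\nu(w)+\delta/2+o_*(1).
\]
For $s=-$ and $w\le\delta/2$, condition \eqref{eq:edge} holds because $\phi_\nu(w)\le w$. By Theorem \ref{thm:rmt}(a), $\nu$ satisfies both \eqref{eq:edge} and \eqref{eq:bulk} with overwhelming probability.

\emph{Part (a).} Let $I_0$ be the deterministic set of $s\in\mathsf E$ with
\[
s(\gamma_{s,1}-\gamma_{s,K})\ge3\delta/2\qquad\text{and}\qquad\sqrt n\,s(w_s-\beta_s)\ge-n^{1/10}.
\]
At regular ends, $T_s=\sqrt n\,s(w_s-\beta_s)+O_*(1)$. Hence, with overwhelming probability, $\hat I$ contains $I_0$ and consists of regular ends, and every $s\in\hat I\setminus I_0$ with $\mathrm{gap}_s>2\delta$ has $T_s\le-n^{1/10}/2$. Since $\hat q=O_*(1)$, only ends in $I_0$ can cause a rejection. If $\cS(\Sigma)\le\Delta-\eps$, then $I_0$ is eventually empty, which proves the second assertion.

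Suppose that $I_0\ne\emptyset$. Let $X=\max_{s\in I_0}\lmax(s(N_s^*)_{J_s})$, with quantile function $Q$. Under $H_0$ we have $s(\Lambda_s-\beta_s)\preceq0$. Theorem \ref{thm:rmt}(b) thus gives, uniformly in $t$,
\[
\PR\Big(\max_{s\in I_0}T_s>t+\delta/2\Big)\le\PR(X>t)+o(1).
\]
Positive semidefinite operators satisfy $\|C^{1/2}-C'^{1/2}\|\le\|C-C'\|^{1/2}$, and all dimensions involved are moderate. By Theorem \ref{thm:rmt}(c) we can therefore couple the Gaussian matrices, given the data, so that $\hat N_s=O_s^\top N_s^*O_s+o_*(1)$ for $s\in\hat I$. The properties of $O_s$ imply
\begin{equation}\label{eq:couple}
\max_{s\in\hat I}\lmax(s\hat N_s)\ge X+o_*(1).
\end{equation}
For each small $\eps>0$ it follows that $\hat q\ge Q(1-\alpha-\eps)-\delta/2$ with probability tending to one. The rejection probability is thus at most $\alpha+\eps+o(1)$.

\emph{Part (b).} Let $m_s>0$. Then $s\in\mathsf E$ for large $n$, since for $s=-$ the hypothesis forces $c_n\le1-\eps+o(1)$. For a small fixed $\eps'>0$, we have $\phi_{s,m_s}'(w)\ge\eps/2$ for all $w>0$ with $s(w-w_s)\ge-\eps'$. Consequently
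\begin{equation}\label{eq:gap}
s(\gamma_{s,1}-\gamma_{s,k})\ge s\phi_{s,m_s}(w_s)-s\phi_{s,m_s}(w_s-s\eps')\ge\eps\eps'/2,\qquad m_s<k\le K .
\end{equation}
So $s\in I_0$, $J_s=\{1,\ldots,m_s\}$, and $\mathrm{gap}_s>2\delta$ with overwhelming probability.

Now let $s\in\mathsf E$ have $m_s=0$. Either $s(w_s-\beta_s)\le-\eps$, or $s=-$, $\Delta<1$ and $\liminf c_n\ge1$. In the latter case $\phi_{-,K}'(w_-)<0$ for large $n$, so the end is not regular. In both cases $s\notin\hat I$ with overwhelming probability. Thus $\hat I=\{s:m_s>0\}$.

The relation $(\Lambda_s-w_s)O_s=o_*(1)$ shows that the rows of $O_s$ outside $J_s$ are $o_*(1)$, so \eqref{eq:couple} holds with equality. The numbers $g_s-1$ are bounded above and away from zero. Hence every subsequence has a further subsequence along which $(N_s^\circ)_s$ converges to a nondegenerate Gaussian tuple. The limits of $X_n(0)$ and $X_n(\eta)$ then have continuous, strictly increasing distribution functions. It follows that $\hat q-q_n^*\to0$ in probability, and Theorem \ref{thm:rmt}(b) gives the claim.

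\emph{Part (c).} Let $v$ be a unit eigenvector of $R$ with eigenvalue $t$. For $B\succeq0$ with $\tr B=1$, the variable $\tr BW$ tends to one in probability, by \eqref{eq:Q1}. Applying this to the numerator and the denominator gives
\begin{equation}\label{eq:ray}
v^\top Sv/v^\top\hat Dv=t(1+o_\PR(1)),
\end{equation}
with no bound on $\|R\|$. Along a subsequence with $\|R\|>3\zeta$, the necessary condition $\lambda_{+,1}\le2\zeta+\delta$ therefore fails with probability tending to one.

Assume now that $\|R\|\le3\zeta$. By Theorem \ref{thm:rmt}(a), with overwhelming probability every compatible $\nu$ satisfies $|\theta_\nu-\theta_{H_n}|\le2\delta$ on $[8\zeta,13\zeta]$. By compactness and uniqueness of Stieltjes transforms, any sequence of probability measures on $\cI$ with this property converges weakly to $H$. This is impossible if $H(\cI)<1$.

Suppose that $H(\cI)=1$, $\alpha_s\notin\cI$ and $\phi'(\alpha_s)>0$. For $s=-$ this implies $\Delta<1$ and $c<1$, so $s\in\mathsf E$ in either case. There is a point $w$ strictly between $\beta_s$ and $\alpha_s$ with $s\phi(w)<s\phi(\alpha_s)$. To contradict \eqref{eq:edge} at this point, it suffices to show that $s\lambda_{s,1}\ge s\phi(\alpha_s)-o_\PR(1)$. If $\alpha_s=0$, this follows from \eqref{eq:ray}. Otherwise fix a small $\eps>0$. At $\alpha_s+s\eps$, the function $\phi_{s,1}$ and its derivative converge to $\phi$ and $\phi'>0$. Farther from the spectrum $\phi_{s,1}'$ stays positive, and closer to it $\phi_{s,1}'\le1$. Thus $s\gamma_{s,1}\ge s\phi(\alpha_s+s\eps)-\eps-o(1)$. Apply Theorem \ref{thm:rmt}(a) and let $\eps\to0$.
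\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\begin{proof}
Let $t_i=p\int_{(i-1)/p}^{i/p}H^{-1}(x)\,dx\in\cI$. These numbers sum to $p$. By the Schur--Horn theorem there is an orthogonal $O$ such that $\Gamma_0=O\diag(t_i)^{1/2}$ gives a matrix $\Sigma_0=\Gamma_0\Gamma_0^\top$ with unit diagonal. It satisfies $H_0$ for every partition.

Put $d_i=t_i/|\alpha_*-t_i|$, so that $n^{-1}\sum d_i^2\to1-\phi'(\alpha_*)>1$. Split the indices into $m$ consecutive blocks of sizes $p_k\sim p/m$, and let $\bar d_k$ be the block averages of the $d_i$. Since the $d_i$ are monotone and bounded, we can fix $m$ so that $\rho=n^{-1}\sum_kp_k\bar d_k^2$ stays above a constant greater than one. Draw $v\in\R^p$ with independent blocks, the $k$th uniform on the sphere of squared radius $h_k=p_k\bar d_k/(n\rho)$. With $s$ the sign of $\alpha_*-1$, set
\[
\Sigma_v=\Gamma_0(I+svv^\top)\Gamma_0^\top .
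\]
For $s=-$ we have $d_i>1$ and hence $|v|<1$, so this is a covariance matrix.

A point $x$ on side $s$ of $\cI$ is an eigenvalue of $\Sigma_v$ if $\sum_it_iv_i^2/|x-t_i|=1$. At $x=\alpha_*$ the sum has mean one and variance $O(1/n)$, and its logarithmic derivative in $x$ is bounded away from zero near $\alpha_*$. So an extreme eigenvalue of $\Sigma_v$ tends to $\alpha_*$ in probability. A coordinate $r$ of a uniform unit vector in $\R^{p_k}$ satisfies $\E e^{xr}\le e^{x^2/(2p_k)}$. Therefore $\max_i(\Gamma_0v)_i^2\to0$ in probability, and $\|\cD(\Sigma_v)-I\|\to0$. Thus $\Sigma_v$ has the required spectrum for $v$ in a set of probability tending to one.

It remains to show that the mixture over $v$ is within $o(1)$ in total variation of a law whose likelihood ratio has bounded second moment under $\Sigma_0$. The Cauchy--Schwarz inequality then bounds the average power by $C_*\sqrt\alpha+o(1)$, and we select a suitable $v$. We may work with the data before multiplication by $\Gamma_0$. For an independent copy $v'$, write $v^\top v'=\sum_kh_kr_k$, where the $r_k$ are independent spherical coordinates.

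For $s=+$, the data matrix is standard Gaussian noise plus $v\xi^\top$, with $\xi\sim\mathcal N(0,I_n)$. Condition $\xi$ on the event $|\xi|^2\le n\sqrt\rho$, whose probability tends to one. Since $\sum h_k^2/p_k=1/(n\rho)$, the second moment is
\[
\E\exp(v^\top v'\,\xi^\top\xi')\le\E\exp\Big(\frac{(\xi^\top\xi')^2}{2n\rho}\Big)\le(1+o(1))(1-\rho^{-1/2})^{-1/2}.
\]
For $s=-$, the second moment is $\E(1-(v^\top v')^2)^{-n/2}$. The weights $\tau_k=p_k/(n\rho)$ satisfy $\sum\tau_k\le1$ and $\sum h_k^2/\tau_k=1$. The Cauchy--Schwarz and arithmetic-geometric mean inequalities give
\[
1-(v^\top v')^2\ge1-\sum_k\tau_kr_k^2\ge\prod_k(1-r_k^2)^{\tau_k}.
\]
As $r_k^2\sim\mathrm{Beta}(1/2,(p_k-1)/2)$, the second moment is at most $\prod_k\E(1-r_k^2)^{-p_k/(2\rho)}=(1+o(1))(1-1/\rho)^{-m/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rmt}}\label{sec:rmtproof}

Let $L$ be a deterministic $p\times p$ matrix of bounded norm, and let $\nu$ be the distribution of the eigenvalues $t_i$ of $LL^\top$. For a bounded deterministic $w>0$, put
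\[
\theta=\theta_\nu(w),\quad z=\theta w,\quad g=1/\phi_\nu'(w),\quad M_0=LL^\top-w,\quad A_0=L^\top M_0^{-1}L .
\]
Call $(L,w)$ \emph{admissible} if $g>0$ and the numbers $g$, $1/w$ and $\|M_0^{-1}\|$ are moderate. In that case
\begin{equation}\label{eq:theta}
\theta=1-\frac{\tr A_0}n,\qquad \rho:=1-\frac1g=\frac{\tr A_0^2}n,\qquad \theta-\frac1g=\frac wn\sum_i\frac{t_i}{(t_i-w)^2},
\end{equation}
so that $1/g\le\theta\le1+\sqrt{c_n}$. Define
\[
M=LWL^\top/\theta-w,\qquad P=W/\theta-I,\qquad\Pi=(I+A_0P)^{-1},\qquad\cT=P\Pi .
\]
Then $\cT$ is symmetric and $\Pi=I-A_0\cT$. Propositions \ref{prop:sep} and \ref{prop:clt} in the appendix describe these matrices.

Fix an end $s$ and drop it from the notation. For $k\le K$, write $\Gamma=V\Lambda^{1/2}U^\top+\Gamma_k$, where the first term contains the $k$ extreme singular values. If $(\Gamma_k,w)$ is admissible, put
\[
\Xi=-M_0^{-1}\Gamma_k\cT U\Lambda^{1/2},\qquad\tilde V=V+\Xi,\qquad F=\Lambda-w+\Lambda^{1/2}U^\top\cT U\Lambda^{1/2}.
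\]
Using $S/\theta=R+\Gamma P\Gamma^\top$, direct multiplication gives
\begin{equation}\label{eq:id}
V^\top\Xi=0,\qquad\Gamma^\top\tilde V=\Pi U\Lambda^{1/2},\qquad(S/\theta-w)\tilde V=VF .
\end{equation}
Hence the quadratic form of $S/\theta-w$ is block diagonal in the decomposition $\operatorname{span}\tilde V\oplus V^\perp$, with blocks $F$ and $M|_{V^\perp}$. By Proposition \ref{prop:sep}(iii), $F=\Lambda-w+O_*(n^{-1/2})$.

The next two lemmas control the normalization error $\cE=\hat D-I$. They are proved at the end of the section.

\begin{lemma}\label{lem:trace}
We have $\|\cE\|=o_*(1)$ and $\|\cE\|_F=O_*(1)$. If $(L,w)$ is admissible, the eigenvalues $\mu_i$ of $\hat D^{-1/2}LWL^\top\hat D^{-1/2}$ satisfy $\max_i|z-\mu_i|^{-1}=O_*(1)$ and
\[
1+\frac1n\sum_i\frac{\mu_i}{z-\mu_i}=\theta+O_*(n^{-3/4}).
\]
\end{lemma}

\begin{lemma}\label{lem:vec}
If $(\Gamma_K,w)$ is admissible, then $\max_{i,k}|\Xi_{ik}|=o_*(1)$, $\|\cE\tilde V\|=o_*(n^{-1/4})$, and
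\[
\tilde V^\top\tilde V=I+(g\theta-1)\Lambda/w+o_*(1),\qquad\tilde V^\top\cE\tilde V=V^\top\cE V+o_*(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rmt}]
\emph{Part (a).} By Lemma \ref{lem:trace}, $\|\hat R-S\|=o_*(1)$, so it suffices to locate the $k$th extreme eigenvalue $\lambda_k(S)$. Let $h=\delta^C$ with $C\ge2$. The derivative $\phi_k'$ is at most one and increases as one moves outward from $\alpha_k$. Let $w$ be the point closest to $\alpha_k$ such that
\begin{equation}\label{eq:wstar}
s(w-\alpha_k)\ge h\qquad\text{and}\qquad\phi_k'(w)\ge h^3 .
\end{equation}
For $s=+$ this point is bounded. For $s=-$ it exists and is at least $\delta\alpha_1/8$, because $\phi_k'(\delta\alpha_1/8)\ge\delta/2$. Both $(\Gamma_k,w)$ and $(\Gamma_{k-1},w)$ are admissible. Integrating $\phi_k'$ between $\alpha_k$ and $w$ shows that $z=\phi_k(w)=\gamma_k+O(h)$.

Cauchy interlacing and Proposition \ref{prop:sep}(i) for $\Gamma_{k-1}$ give $s\lambda_k(S)\le s\phi_{k-1}(w)=sz+o_*(1)$. For the opposite bound, note that equality holds in one of the conditions \eqref{eq:wstar}.

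If it holds in the first, then $sF\succeq-2h$ with overwhelming probability. Since $\tilde V^\top\tilde V\succeq I$, the min-max principle gives $s\lambda_k(S)\ge sz-O(h)$.

If it holds in the second, then $g=h^{-3}$. By Proposition \ref{prop:sep}(ii), $\tr M^{-2}$ is at least a constant times $nh^{-3}$. Eigenvalues of $M$ outside $[-h,h]$ contribute $O(nh^{-2})$, and each of the others contributes $O_*(1)$. So $M$ has more than $\sqrt n$ eigenvalues in $[-h,h]$ with overwhelming probability. Since $S/\theta-w-M$ has rank at most $2k$, we again get $s\lambda_k(S)\ge sz-O(h)$. As $C$ is arbitrary, the first assertion follows.

Now let $\|R\|\le3\zeta$. Since $\tr R=p$, we have $\phi_{H_n}'\ge2/3$ on $[6\zeta,\infty)$ and $\phi_{H_n}(6\zeta)\le8\zeta-2$. Each $z\in[8\zeta,16\zeta]$ therefore equals $\phi_{H_n}(w)$ for some $w\ge6\zeta$ with $(\Gamma,w)$ admissible. Lemma \ref{lem:trace} gives $\hat\theta(z)=\theta_{H_n}(w)+o_*(1)$, and thus $z/\hat\theta(z)=w+o_*(1)$. Since $\|\hat R\|\le8\zeta-1$ with overwhelming probability, these functions have bounded derivatives. Uniformity follows by using grids of mesh $\delta^C$.

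\emph{Part (b).} Take $k=K$ and $h=\delta^2$ in \eqref{eq:wstar}. If $s\alpha_1\le sw$, then
\[
s\gamma_1\le s\phi_1(w+sh)=s\phi_K(w+sh)+o_*(1)\le s\gamma_K+O(\delta^2),
\]
which contradicts regularity. So $\alpha_1$ itself satisfies \eqref{eq:wstar}. From now on $w=\alpha_1$, and $(\Gamma_K,w)$ is admissible. Put
\[
N=\sqrt n\,w\,(U^\top\cT U-V^\top\cE V).
\]
For columns $v,v'$ of $V$ we have $v^\top\cE v'=\tr B(W-I)$, where $B=\Gamma^\top\cD(vv'^\top)\Gamma$ has bounded nuclear norm. Also $U_+^\top U_-=0$. The assertion about the joint law is therefore a case of Proposition \ref{prop:clt}(i). In particular, $N=O_*(1)$.

For moderate $\sigma$, we have $s\lambda_1<s(z+\sigma/\sqrt n)$ exactly when $s$ times
\[
\theta^{-1}\big(S-(z+\sigma/\sqrt n)\hat D\big)=(S/\theta-w)-w\cE-\frac{\sigma}{\theta\sqrt n}\hat D
\]
is negative definite. Use the decomposition $\operatorname{span}\tilde V\oplus V^\perp$. The block on $V^\perp$ is $M|_{V^\perp}+o_*(1)$. It is definite with sign $-s$ and has a moderate inverse. The off-diagonal block is $o_*(n^{-1/4})$ by Lemma \ref{lem:vec}. By the same lemma, $\sqrt n$ times the Schur complement equals
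\[
\sqrt n\,(F-wV^\top\cE V)-(\sigma/\theta)\tilde V^\top\tilde V+o_*(1).
\]
This is $\sqrt n(\Lambda-w)+O_*(1)$. After multiplication by $s$, its block outside $J$ is thus at most $-n^{1/6}/2$. Eliminating that block as well leaves $(\sqrt n(\Lambda-w)+N)_J-g\sigma I+o_*(1)$. The errors are uniform over any moderate range of $\sigma$, and so
\begin{equation}\label{eq:exp}
\sqrt n\,g\,s(\lambda_1-z)=\lmax\big(s(\sqrt n(\Lambda-w)+N)_J\big)+o_*(1)=O_*(1).
\end{equation}

By (a), the eigenvalues entering $\hat w$ are at distance at least $\delta/4$ from $z$ with overwhelming probability. By the rank inequality, their counting function differs by $O(K)$ from that of the $\mu_i$ in Lemma \ref{lem:trace} with $L=\Gamma_K$. Both sets avoid a neighborhood of $z$, outside which $t\mapsto t/(z-t)$ has moderate total variation. Hence $\hat w(z)=w+O_*(n^{-3/4})$. The same holds with $w+n^{-1/4}$ and its image under $\phi_K$ in place of $w$ and $z$. Since $\hat w''$ and $\phi_K''$ are moderate near $z$ and $w$, a difference quotient gives $\hat w'(z)=g+O_*(n^{-1/4})$. Taylor's formula and \eqref{eq:exp} now prove (b).

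\emph{Part (c).} Put $r=1/(g\theta)$ and $O=r^{-1/2}V^\top\hat V$. Write $\hat V=\sqrt r\,\tilde VO+V_2$, so that $V^\top V_2=0$. Each column of $\hat V$ solves $Sv=\lambda\hat Dv$ with $\lambda=z+o_*(1)$. Hence
\[
\sqrt r\,VFO+(S/\theta-w)V_2=(S/\theta-w)\hat V=o_*(1).
\]
Projecting on $V^\perp$ gives $MV_2=o_*(1)$, so $V_2=o_*(1)$ and then $FO=o_*(1)$. Therefore $(\Lambda-w)O=o_*(1)$, and \eqref{eq:id} gives
\begin{equation}\label{eq:Vhat}
\hat V=\sqrt r\,\tilde VO+o_*(1),\qquad\Gamma^\top\hat V=\sqrt{rw}\,\Pi UO+o_*(1).
\end{equation}
From $\hat V^\top\hat D\hat V=I$ and Lemma \ref{lem:vec} we obtain $O^\top O=I+o_*(1)$. For $k\in J$,
\[
(S-z\hat D)\tilde Ve_k=\theta(VFe_k-w\cE\tilde Ve_k)=o_*(n^{-1/4}).
\]
With overwhelming probability, the eigenvalues not represented in $\hat V$ are at least $n^{-1/4}/2$ away from $z$. So $\tilde Ve_k$ is within $o_*(1)$ of the span of $\hat V$. Applying $V^\top$ shows that $OO^\top e_k=e_k+o_*(1)$.

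Let $q$ be an independent copy of $q_1$. The entries of $\Psi(\Gamma q)$ are quadratic forms in $q$ whose matrices have moderate nuclear norm. We have $\lambda_1\hat g/\hat\alpha=1/r+o_*(1)$ and $\max|\Xi_{ik}|=o_*(1)$. By \eqref{eq:Vhat}, these matrices therefore differ by $o_*(1)$ in Frobenius norm from those of the entries of
\[
wO^\top\big[U^\top\Pi^\top qq^\top\Pi U-V^\top\cD(\Gamma qq^\top\Gamma^\top)V\big]O .
\]
By Proposition \ref{prop:clt}(ii), the conditional covariance of $(\Psi_s(\Gamma q))_s$ is, up to $o_*(1)$, that of $(O_s^\top N_s^*O_s)_s$ with $g_s^2$ in place of $g_s$. The excess is $\bigoplus_s2w_s^2(g_s^2-g_s)\mathrm{Id}+o_*(1)$, which is what \eqref{eq:Chat} subtracts.

Finally, condition on the first $n$ observations. Centering at $\bar y_0$ changes each quadratic form by $O_*(n_0^{-1/2})$ in $L^2$. Truncate the centered forms at $n^{1/10}$, and use \eqref{eq:Q2} and Chebyshev's inequality. This shows that $\tilde C$ is within $o_*(1)$ of the conditional covariance. Taking the positive part does not increase the Frobenius distance to a positive semidefinite operator, so (c) follows.
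\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Put $B_i=\Gamma^\top\cD(e_ie_i^\top)\Gamma$. Then $B_i\succeq0$, $\tr B_i=1$, $\sum_iB_i=\Gamma^\top\Gamma$, and
\[
\pi_i:=\sqrt n\,\cE_{ii}=n^{-1/2}\sum_{j\le n}(q_j^\top B_iq_j-1)-\sqrt n\,\bar q^\top B_i\bar q .
\]
The last term has second moment $O(1/n)$. Truncate the summands at $n^{1/4}$ and recenter them. By \eqref{eq:Q1} and \eqref{eq:Q2}, this gives
\begin{equation}\label{eq:pi}
\pi_i=\pi_i'+\pi_i'',\qquad\E\pi_i'^4=O(1),\qquad\E\pi_i''^2=o_*(1).
\end{equation}
Both bounds on $\cE$ follow, since $n\|\cE\|^2\le2(\sum\pi_i'^4)^{1/2}+2\sum\pi_i''^2$. Also, \eqref{eq:Q1} and $\E|\bar q|^2=c_n$ give $\tr\cE B=O_*(1)$ for every deterministic $B$ of moderate spectral norm.

Let $\cG(z)=(LWL^\top-z)^{-1}=M^{-1}/\theta$. The matrix $LWL^\top-z\hat D=\cG^{-1}-z\cE$ has a moderate inverse, and the resolvent expansion gives
\[
\sum_i(\mu_i-z)^{-1}=\tr\hat D(\cG^{-1}-z\cE)^{-1}=\tr\cG+\tr\cE(\cG+z\cG^2)+O_*(1).
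\]
The diagonal bound in Proposition \ref{prop:sep}(ii) and the previous paragraph yield $\tr\cE\cG(z)=O_*(1)$. The same holds at $z+h$ with $h=n^{-1/4}$, which also comes from an admissible pair. From $\cG(z+h)-\cG(z)=h\cG(z)^2+h^2\cG(z)^2\cG(z+h)$ we obtain $\tr\cE\cG^2=O_*(h^{-1}+h\sqrt n)$. Thus $\sum_i(\mu_i-z)^{-1}=\theta^{-1}\tr M_0^{-1}+O_*(n^{1/4})$. This is the claim, because $\theta=1-c_n-(w/n)\tr M_0^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vec}]
Let $b_i^\top$ be the rows of $-M_0^{-1}\Gamma_K$, a matrix of moderate norm. They are orthogonal to the columns $u_k$ of $U$. Put $\xi_{ik}=\sqrt n\,\Xi_{ik}=\sqrt{n\alpha_k}\,b_i^\top\cT u_k$. By Proposition \ref{prop:sep}(iii), there is one overwhelming event $\Omega$ with $\E\mathbf 1_\Omega\xi_{ik}^4=O_*(1)$ for all $i,k$. So $\sum_{i,k}\Xi_{ik}^4=O_*(1/n)$, which gives the first claim. The second follows from $\E\|\cE V\|_F^2=O(K/n)$ and
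\[
|\cE\Xi e_k|^2\le\|\cE\|\,\|\cE\|_F\Big(\sum_i\Xi_{ik}^4\Big)^{1/2}=o_*(n^{-1/2}).
\]

The entries of $\Xi^\top\Xi$, $\sqrt n\,\Xi^\top\cE\Xi$ and $\sqrt n\,V^\top\cE\Xi$ have the form $\sum_i\tau_iX_i$. Here $X_i$ is $\xi_{ik}\xi_{il}$, $\pi_i\xi_{ik}\xi_{il}$ and $\pi_i\xi_{il}$ respectively, and the weights are deterministic with $\sum\tau_i^2=O(1/n)$. Let $X_i^*$ be the same products of
\[
\pi_i^*=\tr B_iZ,\qquad\xi_{ik}^*=\sqrt{\alpha_k}\,b_i^\top(Z+\sqrt{g-1}\,G_s)u_k .
\]
We claim that
\begin{equation}\label{eq:lln}
\sum_i\tau_iX_i=\sum_i\tau_i\E X_i^*+o_*(1).
\end{equation}
By \eqref{eq:Q1}, the covariance matrix of the whole family $(\pi_i^*,\xi_{ik}^*)_{i,k}$ has moderate spectral norm, and hence Frobenius norm $O_*(\sqrt n)$. Wick's formula and the Cauchy--Schwarz inequality then give $\operatorname{Var}(\sum\tau_iX_i^*)=O_*(n^{-1/2})$.

Now clip $\pi_i,\pi_i^*$ at $\pm\ell$ and $\xi_{ik},\xi_{ik}^*$ at $\pm\ell^2$, where $\ell=\delta^{-C}$. By \eqref{eq:pi} and the fourth moment bound, this changes $\mathbf 1_\Omega X_i$ in $L^1$, and $X_i^*$ in $L^2$, by at most $\delta^{-C'}/\ell$, with $C'$ independent of $C$. After clipping, $X_i$ and $X_iX_j$ are bounded Lipschitz functions with moderate constants. By Proposition \ref{prop:clt}(i), their means match the Gaussian ones up to $o_*(1)$, uniformly in $i,j$. Since $\sum|\tau_i|=O(1)$, the first two moments of the clipped sums also match up to $o_*(1)$. As $C$ is arbitrary, \eqref{eq:lln} follows.

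It remains to compute the Gaussian means from \eqref{eq:cov}. First,
\[
\E\xi_{ik}^*\xi_{il}^*=\sqrt{\alpha_k\alpha_l}\Big(g|b_i|^2\mathbf 1\{k=l\}+\sum_j\kappa_jb_{ij}^2U_{jk}U_{jl}\Big).
\]
The second term has a moderate sum over $i$, and $n^{-1}\sum|b_i|^2=(\theta-1/g)/w$ by \eqref{eq:theta}. This gives the formula for $\tilde V^\top\tilde V$. Second, $\E\pi_i^*\xi_{ik}^*\xi_{il}^*=0$. Third, $|\E\pi_i^*\xi_{il}^*|\le O_*(1)(|B_iu_l|+|\diag(B_i)u_l|)$. Since $0\preceq B_i\preceq I$ and $\sum B_i=\Gamma^\top\Gamma$, these numbers have a moderate sum of squares. Their weighted sum is therefore $O_*(n^{-1/2})$.
\end{proof}

\section*{Appendix: Technical Details}
\appendix

\section{The covariance estimator of TDK}

\begin{proof}[Proof of Corollary \ref{cor}]
The entries in the model of TDK have one fixed law with fourth cumulant $\kappa$. So \ref{A2} holds for some $\omega$, and we choose any $\delta_n$ satisfying \ref{A3}. Let $u_s$ be the first column of $U_s$. In our notation, their limiting covariance matrix has the entries
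\[
C_{ss'}=\lim\,w_sw_{s'}\Big(2g_s\mathbf 1\{s=s'\}+\kappa\sum_iu_{s,i}^2u_{s',i}^2\Big),
\]
where only $s=+$ is used if $c\ge1$. It is the limiting covariance of $(w_su_s^\top Zu_s)_s$ plus $\diag(\lim2w_s^2(g_s-1))$, and hence positive definite.

Their estimator is the positive part of the matrix with entries $2(\hat\alpha_s^c)^4\hat\tau_s\mathbf 1\{s=s'\}+\hat K_{ss'}/(\hat r_s\hat r_{s'})$. The argument for \eqref{eq:gap} shows that the ends in use are regular, and that $|\lambda_{s,1}-\lambda_{s,2}|$ is bounded away from zero with probability tending to one. The quantities $\hat\alpha_s^c$ and $(\hat\alpha_s^c)^2\hat\tau_s$ are the value and the derivative at $\lambda_{s,1}$ of $\hat w_s$, after $O(K)$ terms of order $1/n$ are added to its denominator. By Theorem \ref{thm:rmt}(b), they equal $w_s+o_\PR(1)$ and $g_s+o_\PR(1)$, with or without the reserved observations. Consequently $\hat r_s$, which is $1/(\hat\alpha_s^c\lambda_{s,1}\hat\tau_s)$ clipped to $[n^{-1/4},1]$, equals $r_s+o_\PR(1)$, with $r_s$ as in \eqref{eq:Vhat}.

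Finally, $\hat K_{ss'}$ is the empirical fourth cumulant of the scores $\hat V_s^\top(y_j-\bar y_0)$ on the reserved sample. By the conditional law of large numbers used for Theorem \ref{thm:rmt}(c),
\[
\hat K_{ss'}=\kappa\sum_i(\Gamma^\top\hat V_s)_i^2(\Gamma^\top\hat V_{s'})_i^2+o_\PR(1).
\]
By \eqref{eq:Vhat} and \eqref{eq:deloc}, this is $r_sr_{s'}w_sw_{s'}\kappa\sum_iu_{s,i}^2u_{s',i}^2+o_\PR(1)$, as required.
\end{proof}

\section{Random matrix estimates}\label{app:rmt}

We use the notation from the beginning of Section \ref{sec:rmtproof}. To handle empirical centering, let $x_j=(1,q_j^\top)^\top$, with coordinates numbered $0,\ldots,p$. Then $\E x_jx_j^\top=I$. For a copy $x$ of $x_1$, write $\qf B=x^\top Bx-\tr B$. For deterministic $B$ and fixed $\gamma>0$,
\begin{align}
\E\qf B^2&\le C\|B\|_F^2,\label{eq:Q1}\\
\E\qf B^2\mathbf 1\{|\qf B|>n^\gamma\|B\|_F\}&\le o_*(1)\|B\|_F^2.\label{eq:Q2}
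\end{align}
With $\kappa_i=\E q_{i1}^4-3$, symmetric $p\times p$ matrices satisfy
\begin{equation}\label{eq:cov}
\Cov(q_1^\top Bq_1,q_1^\top B'q_1)=2\tr BB'+\sum_i\kappa_iB_{ii}B'_{ii}.
\end{equation}
Formulas \eqref{eq:Q1} and \eqref{eq:cov} follow by expanding. For \eqref{eq:Q2}, take $\|B\|_F=1$, and truncate and recenter the coordinates at $t=n^{\gamma/8}$. Then $\qf B=X+X'$, where $X$ is the centered form in the truncated variables. The Hanson--Wright and Hoeffding inequalities give $\E X^4\le Ct^8$, and expanding gives $\E X'^2\le C\omega(t)^{1/2}$. The left side of \eqref{eq:Q2} is at most $16n^{-2\gamma}\E X^4+4\E X'^2$.

\begin{proposition}\label{prop:sep}
Let $(L,w)$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item With overwhelming probability, $M$ and $M_0$ have the same inertia. The norms of $M^{-1}$, $\cT$ and $W$ are moderate.
\item We have $\tr M^{-1}=\tr M_0^{-1}+O_*(n^{1/4})$, $\sum_i(M^{-1}-M_0^{-1})_{ii}^2=O_*(1)$, and $n^{-1}\tr(L^\top M^{-1}L)^2=g-1+o_*(1)$.
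\item For each deterministic unit vector $a$ there is an overwhelming event $\Omega_a$ such that $\E\mathbf 1_{\Omega_a}(a^\top\cT b)^4=O_*(n^{-2})$, uniformly over deterministic unit vectors $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a recursion.} Extend $L$ by a zero column with index $0$. For $0\le k\le n$, put
\[
P_k=\frac1n\sum_{j\le k}\Big(\frac{x_jx_j^\top}\theta-I\Big),\quad M_k=M_0+LP_kL^\top,\quad\Pi_k=(I+A_0P_k)^{-1},\quad A_k=\Pi_kA_0,\quad\cT_k=P_k\Pi_k .
\]
Whenever $M_k$ is invertible,
\begin{equation}\label{eq:res}
A_k=L^\top M_k^{-1}L,\qquad\Pi_k=I-A_kP_k=I-A_0\cT_k,\qquad M_k^{-1}=M_0^{-1}-M_0^{-1}L\cT_kL^\top M_0^{-1}.
\end{equation}
For the step from $k$ to $k+1$, write $x=x_{k+1}$, $\Pi'=(I-A_k/n)^{-1}\Pi_k$, $A=\Pi'A_0$ and $d=\theta+x^\top Ax/n$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:rec}
\begin{gathered}
A_{k+1}=A-\frac{Axx^\top A}{nd},\qquad\Pi_{k+1}=\Pi'-\frac{Axx^\top\Pi'}{nd},\\
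\cT_{k+1}-\cT_k=\frac1n\Pi'^\top\Big(\frac{xx^\top}d-I+\frac{A_k}n\Big)\Pi'.
\end{gathered}
\end{equation}
By \eqref{eq:theta}, $d=1+\epsilon_k+\qf A/n$, where $\epsilon_k=\tr(A-A_0)/n$.

\emph{Step 2: traces.} Let $g_k=(1-k\rho/n)^{-1}$ and $f_k=\rho g_k$. Then $n^{-1}\sum_{k<n}f_k\le\log g$. So every Gronwall factor of the form $\exp(Cn^{-1}\sum_{k<n}(f_k+1))$, with $C$ constant, is moderate. Fix a large power $\ell$ of $1/\delta$, and call time $k$ \emph{good} if
\begin{equation}\label{eq:good}
|\tr(A_k-A_0)|\le n^{1/4},\qquad|n^{-1}\tr A_k^2-f_k|\le n^{-1/4},\qquad\tr A_k^4\le\ell n .
\end{equation}
Call the next step \emph{tame} if the event $\cR=\{|\qf A|\le n/4,\ |\qf{A^2}|\le n/4\}$ occurs. We stop the recursion at the first time that is not good, or just before the first step that is not tame. One-step estimates below are conditional on the past at a good time.

At such a time $\|A\|=O_*(n^{1/4})$ and $\epsilon_k=O(n^{-3/4})$. By \eqref{eq:Q1} and \eqref{eq:Q2}, $\E(d-1)^2=O_*(1/n)$ and $\PR(\cR^c)=o_*(1/n)$. On $\cR$ we have $|d-1|\le1/2$. Hence $\psi=\mathbf 1_\cR/d-1$ satisfies $|\psi|\le1$ and $\E\psi^2=O_*(1/n)$. Expanding $1/d$ to second order gives $\E\mathbf 1_\cR(1/d-1)=-\epsilon_k+O_*(1/n)$. For a matrix $B$ determined by the past, define
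\begin{equation}\label{eq:Ydef}
Y(B)=\mathbf 1_\cR\Big(\frac{x^\top Bx}d-\tr B\Big)=\qf B+\qf B\psi+\mathbf 1_\cR(1/d-1)\tr B .
\end{equation}
Since $|\tr B|\le\sqrt{p+1}\,\|B\|_F$, we get
\begin{equation}\label{eq:Y}
\E Y(B)=-\epsilon_k\tr B+O_*(n^{-1/2})\|B\|_F,\qquad\E Y(B)^2=O_*(1)\|B\|_F^2 .
\end{equation}
Put $Q_r=x^\top A^rx/n$. From \eqref{eq:rec} and $A_k=A(I+A/n)^{-1}$ we obtain, on $\cR$,
\begin{align*}
\tr A_{k+1}-\tr A_k&=-Y(A^2)/n+O_*(1/n),\\
\tr A_{k+1}^2-\tr A_k^2&=-2Y(A^3)/n+Q_2^2/d^2+O_*(1/n),\\
\tr A_{k+1}^4-\tr A_k^4&=-4Y(A^5)/n+\frac{4Q_2Q_4+2Q_3^2}{d^2}-\frac{4Q_2^2Q_3}{d^3}+\frac{Q_2^4}{d^4}+O_*(n^{-1/2}),
\end{align*}
where the remainders are bounded deterministically.

By \eqref{eq:Y}, the first stopped increment has variance $O_*(1/n)$, and its mean is at most $(f_k+1)|\tr(A_k-A_0)|/n+O_*(1/n)$ in modulus. The second has moderate variance and mean $(\tr A_k^2/n)^2+O_*(n^{-1/2})$, while $n(f_{k+1}-f_k)=f_k^2+O_*(1/n)$. The inequalities of Doob and Gronwall show that the first two quantities in \eqref{eq:good} are $O_*(1)$ and $O_*(n^{-1/2})$, uniformly up to and including the stopping time.

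For the third increment, \eqref{eq:Y} gives $\E Y(A^5)/n=O_*(n^{-1/4})$. Also $Q_3^2\le Q_2Q_4$, and $Q_2\le f_k+1$ on $\cR$. For large $n$ its mean is thus at most
\[
C(f_k+1)\tr A_k^4/n+C(f_k+1)^4,
\]
with an absolute constant $C$. By Gronwall's inequality, the stopped value of $\tr A_k^4$ has expectation at most $\delta^{-C'}n$, with $C'$ independent of $\ell$. The recursion is therefore stopped with probability at most $\delta^{-C'}/\ell+o_*(1)$. Since $\ell$ is arbitrary, the following event is overwhelming: all steps are tame, the first two conditions in \eqref{eq:good} always hold, and $\max_k\|A_k\|\le n^{1/3}$.

\emph{Step 3: inertia and norms.} On this event, pass from $M_k$ to $M_{k+1}$ by first subtracting $tLL^\top/n$ and then adding $tLxx^\top L^\top/(n\theta)$, with $t$ running through $[0,1]$ each time. The determinant is multiplied by $\det(I-tA_k/n)>0$ and then by $1-t+td/\theta>0$. So all $M_k$ have the inertia of $M_0$.

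Choose $h>0$ with $1/h$ moderate such that all points of $[w-h,w+h]$ are admissible and have $\phi_\nu'\ge1/(2g)$. On this interval, consider
\[
w'\mapsto\frac1n\sum_{j\le k}Lx_jx_j^\top L^\top+\Big(1-\frac kn\Big)\theta_\nu(w')LL^\top-\phi_\nu(w').
\]
This matrix equals $\theta M_k$ at $w'=w$. Since $\theta_\nu'\le0$, its derivative is at most $-I/(2g)$. With overwhelming probability it has the inertia of $M_0$ at both endpoints, for every $k$. Hence $\|M_k^{-1}\|\le2g\theta/h$ for all $k$.

The inertia statement for $L=I$ and $w=1+\sqrt{2c_n}$ bounds $\|n^{-1}\sum q_jq_j^\top\|$ by a constant. By \eqref{eq:res}, the norms of all $P_k,A_k,\Pi_k,\cT_k$ are thus at most a fixed power of $1/\delta$ with overwhelming probability. From now on this bound replaces the third condition in \eqref{eq:good}. The estimates \eqref{eq:Y} remain valid, and with overwhelming probability the recursion is never stopped.

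\emph{Step 4: linear functionals.} By \eqref{eq:rec}, the stopped increment of $\tr B\cT_k$ is $Y(\Pi'B\Pi'^\top)/n$, up to $O_*(n^{-2})$ times the nuclear norm of $B$. For $B=L^\top M_0^{-2}L$, it has mean $O_*(n^{-3/4})$ and variance $O_*(1/n)$. For $B=ba^\top$ with unit vectors $a,b\in\R^{p+1}$, it has mean $O_*(n^{-3/2})$ and second moment $O_*(n^{-2})$. So the stopped process satisfies $\E\max_k(a^\top\cT_kb)^2=O_*(1/n)$. Together with \eqref{eq:res} and $f_n=g-1$, this proves (ii) for $M_n$.

Now stop also just before the first step with $|x^\top\Pi'a|>n^{1/4}$. By \eqref{eq:Q2}, such a step has conditional probability $o_*(1/n)$. The bounds on the first two moments of the increments persist, by the Cauchy--Schwarz inequality, and their fourth moment is now $O_*(n^{-3})$. Rosenthal's inequality for martingales gives
\begin{equation}\label{eq:four}
\E\mathbf 1_{\Omega_a'}\max_k(a^\top\cT_kb)^4=O_*(n^{-2}),
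\end{equation}
where $\Omega_a'$ is the overwhelming event that no stopping occurs.

\emph{Step 5: centering.} We have $M=M_n-L\bar q\bar q^\top L^\top/\theta$. From $\cT_n=P_n-P_nA_nP_n$ we obtain
\[
1-\bar q^\top A_n\bar q/\theta=\theta(1+e_0^\top\cT_ne_0),
\]
which is at least $\theta/2$ with overwhelming probability. So this last update preserves the inertia, and $M^{-1}-M_n^{-1}$ has rank at most one and moderate norm. This proves (i) and (ii). For $a,b\in\R^p$, the Sherman--Morrison formula also gives
\begin{equation}\label{eq:center}
a^\top\cT b=a^\top\cT_nb-\frac{(a^\top\cT_ne_0)(e_0^\top\cT_nb)}{1+e_0^\top\cT_ne_0}.
\end{equation}
Part (iii) follows from \eqref{eq:four}, with $\Omega_a=\Omega_a'\cap\Omega_{e_0}'\cap\{|e_0^\top\cT_ne_0|\le1/2\}$.
\end{proof}

For the second proposition, let $(L_s,w_s)$ be admissible for one or two indices $s$. Let $\mathcal A_s$ be families of deterministic vectors in $\R^p$, with vectors in different families orthogonal. Let $\mathcal B$ be a family of deterministic symmetric $p\times p$ matrices. Assume that the sizes of the families, the lengths of the vectors and the nuclear norms of the matrices are moderate. The tuples below are indexed by $s$, by $a,b\in\mathcal A_s$ and by $B\in\mathcal B$. For numbers $\tau_s\ge1$, put
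\[
\mathcal Z(\tau)=\big(a^\top(Z+\sqrt{\tau_s-1}\,G_s)b,\ \tr BZ\big).
\]

\begin{proposition}\label{prop:clt}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The law of $\sqrt n\,(a^\top\cT_sb,\ \tr B(W-I))$ is at distance $o_*(1)$ from that of $\mathcal Z(g)$.
\item Let $q$ be an independent copy of $q_1$. Given $q_1,\ldots,q_n$, the covariance of $(a^\top\Pi_s^\top qq^\top\Pi_sb,\ q^\top Bq)$ differs by $o_*(1)$ from that of $\mathcal Z(g^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Run the recursions together, and stop both when one of them stops. Let $\cR$ now be the event that a step is tame for both; then \eqref{eq:Y} still holds. For $a\in\mathcal A_s$, write $a_k=\Pi_{s,k}a$ and $a'=\Pi_s'a$. Since $a_k-a=-A_0\cT_ka$, we can apply \eqref{eq:four} to the rows of $A_0$ and of $BA_0$. This gives
\begin{equation}\label{eq:deloc}
\|a_k-a\|_\infty=o_*(1),\qquad|B(a_k-a)|=o_*(1)\quad(B\in\mathcal B),
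\end{equation}
uniformly in $k$. By \eqref{eq:center}, $|\Pi_sa-a_n|=o_*(1)$, so the same bounds hold for $\Pi_sa$.

Let $a\in\mathcal A_s$ and $b\in\mathcal A_{s'}$. By \eqref{eq:rec}, on $\cR$,
\[
n(a_{k+1}^\top b_{k+1}-a_k^\top b_k)=-Y_s(A_sb'a'^\top)-Y_{s'}(A_{s'}a'b'^\top)+\frac{x^\top A_sA_{s'}x}{nd_sd_{s'}}(x^\top a')(x^\top b')+O_*(1/n).
\]
On $\cR$ the fraction is bounded by a moderate constant. It differs from $\tr(A_sA_{s'})/n$ by $O_*(n^{-1/2})$ in $L^2$. So the stopped right side has moderate second moment and mean $n^{-1}\tr(A_sA_{s'})\,a_k^\top b_k+O_*(n^{-1/2})$.

If $s=s'$, the coefficient of $a_k^\top b_k$ is $f_k+O(n^{-1/4})$, while $n(g_{k+1}-g_k)=f_kg_k+O_*(1/n)$. If $s\ne s'$, its modulus is at most $f_{s,k}+f_{s',k}+1$, and $a^\top b=0$. In both cases the inequalities of Doob and Gronwall give, uniformly in $k$,
\[
a_k^\top b_k=g_{s,k}\,a^\top b+o_*(1).
\]
Insert this and \eqref{eq:deloc} into \eqref{eq:cov}. We find that, uniformly in $k$,
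\begin{equation}\label{eq:condcov}
\Cov\big((a_k^\top qq^\top b_k,\ q^\top Bq)\mid q_1,\ldots,q_k\big)=\Cov\mathcal Z\big((g_{s,k}^2)_s\big)+o_*(1).
\end{equation}
The case $k=n$ proves (ii).

For (i), let $a,b\in\mathcal A_s$ and $B_k=(a'b'^\top+b'a'^\top)/2$. By \eqref{eq:rec} and \eqref{eq:center}, $\sqrt n\,a^\top\cT b=n^{-1/2}\sum_kY(B_k)+o_*(1)$. We show that $Y(B_k)$ can be replaced by $\qf{B_k}$.

The last term in \eqref{eq:Ydef} has mean $O_*(n^{-3/4})$ and second moment $O_*(1/n)$. For the middle term, \eqref{eq:Q2} with $\gamma=1/4$ gives $\E(\qf{B_k}\psi)^2=o_*(1)$. The identity $\psi=-(d-1)+(\mathbf 1_{\cR^c}-(d-1))\psi$ and the Cauchy--Schwarz inequality then yield
\[
\E\qf{B_k}\psi=-n^{-1}\E\qf{B_k}\qf A+o_*(n^{-1/2})=o_*(n^{-1/2}).
\]
The last equality uses \eqref{eq:cov}: both matrices vanish in row and column $0$, the matrix $B_k$ has moderate nuclear norm, and $A$ has moderate spectral norm. Summing the drift and martingale parts gives $n^{-1/2}\sum_k(Y(B_k)-\qf{B_k})=o_*(1)$. Also $\bar q^\top B\bar q=O_*(1/n)$ for $B\in\mathcal B$.

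The tuple in (i) therefore equals $n^{-1/2}\sum_kX_k+o_*(1)$. Here $X_k=(\qf{B_k},\qf B)$ if the recursion is still running at time $k$, and $X_k=0$ otherwise. These are martingale differences of moderate dimension. Their conditional covariances have a deterministic moderate bound, so \eqref{eq:condcov} holds for them in $L^1$.

We finish with Lindeberg's method. Take a test function with moderate second and third derivatives. Replace the $X_k$, from last to first, by independent copies of $\mathcal Z((g_{s,k}^2)_s)$. In each replacement the first-order terms have mean zero, and the second-order terms differ by $o_*(1/n)$. The Gaussian remainder is $O_*(n^{-3/2})$, and the other remainder is at most
\[
O_*(1)\,\E\min(|X_k|^2/n,\ |X_k|^3/n^{3/2})=o_*(1/n)
\]
by \eqref{eq:Q2}. Since $n^{-1}\sum_{k<n}g_{s,k}^2=g_s+O_*(1/n)$, the covariance of the Gaussian sum is within $o_*(1)$ of that of $\mathcal Z(g)$. Smoothing bounded Lipschitz functions on the scale $\delta^C$, with $C$ arbitrary, completes the proof.
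\end{proof}

\end{document}
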